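\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\runin}[1]{\medskip\noindent\emph{#1.}\ }

\title[Heavy-tailed derivatives of Bayesian NN priors]
{A short proof of the heavy-tail theorem for derivatives of
Bayesian neural network priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider priors for Bayesian inverse problems that are given by
neural networks of finite width with random weights. A theorem of Li,
Dunlop and Stadler states that the partial derivatives of such a
network are heavy-tailed if the weights are, and that they inherit
finite moments from the weights. We prove both statements in a few
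lines from the chain rule, without induction on the depth and without
auxiliary results on heavy-tailed distributions. The idea is that
nothing cancels in the chain rule when all weights are nonnegative.
The proof also shows that one heavy-tailed weight per input coordinate
suffices and that the biases may be arbitrary.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In an inverse problem, a function $u$ is to be recovered from data
\[
  y=\mathcal F(u)+\varepsilon,
\]
where $\mathcal F$ is a known map and $\varepsilon$ is noise. A Bayesian
treatment starts from a prior distribution for $u$ \cite{Stuart}. If $u$
is expected to have edges, this prior should not make steep slopes too
unlikely. To this end, Li, Dunlop and Stadler \cite{LDS} take $u$ to be
the output of a neural network with heavy-tailed weights. Their main
theorem \cite[Theorem~2.7]{LDS} supports this choice: at any finite
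width and depth, heavy tails pass from the weights to the partial
derivatives of $u$, and so do finite moments. The purpose of this paper
is to give a simpler proof of that theorem.

\runin{Approach}
A partial derivative of $u$ is a sum over the paths through the network.
The terms are dependent, and the difficulty is to exclude that a large
term is cancelled by the others. We avoid this difficulty by looking
only at networks whose weights are all nonnegative. For these, the terms
share a sign, so a single path bounds the sum from below. The
restriction costs a constant factor in probability, which is harmless
when the goal is to show that an expectation is infinite.

\runin{Contributions}
(1) We prove both parts of \cite[Theorem~2.7]{LDS} by one direct
argument that treats all depths at once. It replaces two preliminary
theorems, a two-part lemma and two inductions.
(2) The same argument removes hypotheses. The weights need not have
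densities or be identically distributed, only one of them has to be
heavy-tailed for a given partial derivative, and nothing is required of
the biases.

\runin{Paper outline}
Sec.~\ref{sec:prior} contains the background, the theorem and its proof.
Sec.~\ref{sec:conclusions} summarizes what the argument does and does
not give.

\section{Derivatives of neural network priors}\label{sec:prior}

We discuss earlier work in Sec.~\ref{subsec:lit} and fix notation in
Sec.~\ref{subsec:nn}. The theorem is proved in Sec.~\ref{subsec:main},
and the proof is compared with the original one in
Sec.~\ref{subsec:compare}.

\subsection{Related literature}\label{subsec:lit}

Network priors with heavy-tailed weights go back to Neal \cite{Neal},
and their infinite-width limits are studied in \cite{DerLee,FFP,Soto}.
Finite networks of this kind are used for edge-preserving inversion in
\cite{LDS} and, in a hierarchical form, in \cite{HG}. The theorem
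considered here is due to \cite{LDS}, and we know of no proof of it
other than the one given there.

The closest argument to ours is that of Vladimirova, Arbel and Girard
\cite{VAG}, who determine the tails of the hidden units of finite ReLU
networks. They handle the dependent sum in each layer through a positive
dependence condition: given that one summand is large, the others are
all nonnegative with probability bounded away from zero. Their theorem
concerns values rather than derivatives, and it assumes Weibull-type
tails, which excludes Cauchy weights. We use the same principle of
aligning signs, but apply it only once, to the weights of the whole
network. As these are independent, no dependence condition has to be
verified.

The deterministic ingredients are also known. Expanding a derivative
over paths is standard; Hanin \cite{Hanin} uses it to compute the even
moments of the derivatives of random ReLU networks. Our upper bound is
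the usual estimate of a derivative by a path norm \cite{NTS,LRHC}.
That positive weights and a monotone activation yield a monotone output
is the basis of monotone networks \cite{Sill,DV}. What we add is the
observation that these facts together prove the theorem directly.

\subsection{Neural network priors}\label{subsec:nn}

As in \cite{LDS}, the network is fully connected and has $L\ge1$ hidden
layers of widths $D_1,\dots,D_L$. Starting from the input
$\bs h^{(0)}=\bs x\in\R^{D_0}$, it computes
\begin{subequations}\label{eq:net}
\begin{align}
  \bs z^{(l+1)}&=\bs b^{(l)}+\bs V^{(l)}\bs h^{(l)},\qquad
  \bs h^{(l+1)}=\phi\big(\bs z^{(l+1)}\big),\qquad 0\le l<L,\\
  u(\bs x)&=\bs V^{(L)}\bs h^{(L)}.
\end{align}
\end{subequations}
The activation $\phi:\R\to\R$ is applied to each component. The
\emph{weights} are the entries of the matrices
$\bs V^{(0)},\dots,\bs V^{(L-1)}$ and of the row vector $\bs V^{(L)}$.
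The \emph{biases} are the entries of the vectors $\bs b^{(l)}$.

The prior in \cite{LDS} is a product measure on all these parameters.
We only assume that the weights are mutually independent. The biases may
be any real random variables, and may depend on the weights.

\subsection{Tails and moments at finite width}\label{subsec:main}

We use the notion of heavy tails from \cite[Definition~2.3]{LDS}.

\begin{definition}
A real random variable $X$ is \emph{heavy-tailed} if
$\E\,e^{t|X|}=\infty$ for every $t>0$. It is \emph{symmetric} if $X$ and
$-X$ have the same distribution.
\end{definition}

Besides the chain rule, we need one fact from calculus: a derivative
that vanishes nowhere on $\R$ has constant sign. This is immediate from
Darboux's intermediate value theorem for derivatives
\cite[Theorem~5.12]{Rudin}.

\begin{theorem}\label{thm:main}
Let the network \eqref{eq:net} have independent weights and a
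differentiable activation $\phi$. Fix an input $\bs x$ and a coordinate
$k$.
\begin{enumerate}
\item[(i)] Suppose that $|\phi'|\ge c>0$ and that each weight is
symmetric and not almost surely zero. If $V^{(0)}_{1k}$ is heavy-tailed,
then so is $\partial_{x_k}u(\bs x)$.
\item[(ii)] Suppose that $|\phi'|\le C$, and let $q>0$. If each weight
has a finite absolute moment of order $q$, then so does
$\partial_{x_k}u(\bs x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the chain rule,
\begin{equation}\label{eq:paths}
  \partial_{x_k}u(\bs x)
  =\sum_{\pi}W_\pi\prod_{l=1}^{L}\phi'\big(z^{(l)}_{i_l}\big),
  \qquad
  W_\pi:=V^{(L)}_{i_L}V^{(L-1)}_{i_Li_{L-1}}\cdots V^{(0)}_{i_1k},
\end{equation}
where $\pi=(i_1,\dots,i_L)$, $1\le i_l\le D_l$, runs over the
$N=D_1\cdots D_L$ paths through the hidden layers. Each $W_\pi$ is a
product of $L+1$ different weights.

(i) Write $X=V^{(0)}_{1k}$. The finitely many weights are symmetric and
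not almost surely zero, so there is a $\delta>0$ that each of them
exceeds with positive probability. Let $A$ be the event that all weights
other than $X$ exceed $\delta$. By independence, $\Prob(A)>0$ and $A$ is
independent of $X$.

On $A\cap\{X\ge0\}$, every $W_\pi$ is nonnegative. Since $\phi'$ has
constant sign, no two terms in \eqref{eq:paths} then have opposite
signs. Keeping only the path $(1,\dots,1)$ gives
\begin{equation}\label{eq:lower}
  |\partial_{x_k}u(\bs x)|\ge(c\delta)^L X
  \qquad\text{on } A\cap\{X\ge0\}.
\end{equation}
For $t>0$ and $s=t(c\delta)^L$, this and the symmetry of $X$ yield
\[
  \E\,e^{t|\partial_{x_k}u(\bs x)|}
  \ \ge\ \Prob(A)\,\E\big[e^{sX}\mathbf 1_{\{X\ge0\}}\big]
  \ \ge\ \tfrac12\,\Prob(A)\,\E\,e^{s|X|}\ =\ \infty .
\]

(ii) By \eqref{eq:paths},
$|\partial_{x_k}u(\bs x)|\le NC^L\max_\pi|W_\pi|$, and therefore
\[
  \E\,|\partial_{x_k}u(\bs x)|^q\le(NC^L)^q\sum_\pi\E\,|W_\pi|^q .
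\]
By independence, each $\E\,|W_\pi|^q$ is a product of $L+1$ finite
moments.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~2.7]{LDS} in full. That
theorem assumes both bounds $0<c\le|\phi'|\le C$, as well as symmetric
biases. In its first part, the hidden weights are i.i.d., symmetric and
heavy-tailed, and the output weights are i.i.d., symmetric and
continuous. Neither a heavy-tailed nor a continuous random variable is
almost surely zero, so (i) applies to every $k$. In its second part, the
weights are i.i.d.\ and symmetric with a finite moment of a given order,
which is a special case of (ii).

Note that \eqref{eq:lower} is not tied to the exponential function.
Under the hypotheses of (i), taking $q$-th powers instead gives
\[
  \E\,|\partial_{x_k}u(\bs x)|^q
  \ge\tfrac12\,\Prob(A)\,(c\delta)^{Lq}\,\E\,|X|^q .
\]
A Cauchy variable has a finite absolute moment of order $q>0$ exactly
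when $q<1$. Suppose that $0<c\le|\phi'|\le C$, that the hidden weights
are centered Cauchy, and that the output weights are centered Cauchy or
Gaussian. Together with (ii), the last bound then shows that
$\E\,|\partial_{x_k}u(\bs x)|^q$ is also finite exactly when $q<1$.

\subsection{Comparison with the original proof}\label{subsec:compare}

The proof in \cite{LDS} has four stages. It treats a single neuron
(Theorem~2.4 there). It shows that heavy tails survive products and sums
of independent variables (Lemma~2.5, proved in an appendix by
computations with densities). It deduces the case of one hidden layer
(Theorem~2.6). Finally, it runs an induction on the depth for each of
the two parts. The proof above neither uses nor reproves these
intermediate results.

It also avoids a delicate step. The induction for heavy tails in
\cite{LDS} applies Lemma~2.5 to
\[
  \partial_{x_k}u(\bs x)=\sum_{i=1}^{D_L}
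  V^{(L)}_i\,\phi'\big(z^{(L)}_i\big)\,\partial_{x_k}z^{(L)}_i .
\]
For $L\ge2$, the summands share the weights of the earlier layers, and
the last two factors in each summand share weights as well. The
independence required by the lemma therefore fails in general, and a
further argument is needed at this point. In our proof, the dependent
quantities $\phi'(z^{(l)}_i)$ are replaced by deterministic bounds
before any expectation is taken. Independence is used only for the
weights themselves.

\section{Summary and conclusions}\label{sec:conclusions}

We have derived the theorem of Li, Dunlop and Stadler on finite-width
network priors from the single identity \eqref{eq:paths}. Three points
emerge from the proof.
(1) One heavy-tailed weight attached to the input $x_k$ makes
$\partial_{x_k}u(\bs x)$ heavy-tailed. The input and the biases play no
role, since they enter \eqref{eq:paths} only through the arguments of
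$\phi'$.
(2) The constant $\Prob(A)$ is exponentially small in the number of
weights. This does not affect the theorem, which is qualitative, but
\eqref{eq:lower} is not a realistic estimate of how often steep slopes
occur.
(3) As in \cite{LDS}, the lower bound on $|\phi'|$ in part (i) admits
the activation $z\mapsto\tanh(z)+\eta z$ for any $\eta>0$, but not
$\tanh$ itself. Part (ii) covers both.

\begin{thebibliography}{99}

\bibitem{DV}
H.~Daniels and M.~Velikova,
Monotone and partially monotone neural networks,
\emph{IEEE Transactions on Neural Networks}, \textbf{21} (2010),
906--917.

\bibitem{DerLee}
R.~Der and D.~D.~Lee,
Beyond Gaussian processes: On the distributions of infinite networks,
in \emph{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem{FFP}
S.~Favaro, S.~Fortini and S.~Peluchetti,
Deep Stable neural networks: large-width asymptotics and convergence
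rates, arXiv:2108.02316, 2021.

\bibitem{HG}
J.~Habscheid and J.~Glaubitz,
Edge-preserving Bayesian neural networks via hierarchical
sparsity-promoting priors, arXiv:2610.17023, 2026.

\bibitem{Hanin}
B.~Hanin,
Which neural net architectures give rise to exploding and vanishing
gradients?,
in \emph{Advances in Neural Information Processing Systems 31}, 2018;
arXiv:1801.03744.

\bibitem{LRHC}
F.~Latorre, P.~Rolland, N.~Hallak and V.~Cevher,
Efficient proximal mapping of the 1-path-norm of shallow networks,
arXiv:2007.01003, 2020.

\bibitem{LDS}
C.~Li, M.~Dunlop and G.~Stadler,
Bayesian neural network priors for edge-preserving inversion,
arXiv:2112.10663, 2021.

\bibitem{Neal}
R.~M.~Neal,
\emph{Bayesian Learning for Neural Networks},
Lecture Notes in Statistics 118, Springer, 1996.

\bibitem{NTS}
B.~Neyshabur, R.~Tomioka and N.~Srebro,
Norm-based capacity control in neural networks,
arXiv:1503.00036, 2015.

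\bibitem{Rudin}
W.~Rudin,
\emph{Principles of Mathematical Analysis}, 3rd edition,
McGraw-Hill, 1976.

\bibitem{Sill}
J.~Sill,
Monotonic networks,
in \emph{Advances in Neural Information Processing Systems 10}, 1997,
661--667.

\bibitem{Soto}
T.~Soto,
Wide stable neural networks: Sample regularity, functional convergence
and Bayesian inverse problems, arXiv:2407.03909, 2024.

\bibitem{Stuart}
A.~M.~Stuart,
Inverse problems: A Bayesian perspective,
\emph{Acta Numerica}, \textbf{19} (2010), 451--559.

\bibitem{VAG}
M.~Vladimirova, J.~Arbel and S.~Girard,
Bayesian neural network unit priors and generalized Weibull-tail
property, in \emph{Asian Conference on Machine Learning}, 2021;
arXiv:2110.02885.

\end{thebibliography}

\end{document}
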